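# How Early Is the Best Test-Time Adaptation Identifiable?

Claude

*Autonomous unpublished manuscript*

## Abstract

The best test-time adaptation (TTA) method can change when only the order of the test data changes, so a selector needs evidence about order. An online selector must also commit before the stream ends. We ask: *how short can a preview of the stream be and still determine the best action?* On arbitrary stationary streams, the preview must cover a constant fraction of the deployment. Much less can suffice when the stream is driven by a hidden reversible Markov chain with nonnegative spectrum. For Lipschitz updates of $d$ parameters over $n$ inputs, the minimax regret from $N$ previews of length $k\le cn$ is, up to constant factors,
$$
\exp\!\big(-\Theta\big(k\min\{k,\log N\}/(nd)\big)\big).
$$
Identifying the best action to accuracy $\varepsilon$ therefore takes previews of length $\Theta(\min\{n,\sqrt{nd\log(1/\varepsilon)}\})$. Nothing is assumed about the mixing time or the number of hidden states. The selector attaining this rate replays each preview in slow motion and extrapolates in the playback speed. The matching lower bound already holds for the choice between keeping a classifier and recentering its inputs. In the one-dimensional Gaussian model we also find the exact exponent.

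## 1 Introduction

TTA methods such as Tent update a deployed model on unlabeled inputs (Wang et al., 2021). Their benefit depends on how the inputs arrive, and temporal correlation can make a useful update harmful (Gong et al., 2022; Du et al., 2024).

Jhawar and Wang (2026) study the resulting selection problem through the information available to the selector. They prove that order-blind evidence cannot identify the best action when reordering changes the winner. Their experiments then recover the decision from statistics of successive windows. That evidence is computed from the entire deployment, before an action is chosen.

An online system cannot wait for the entire deployment. At best it has some short pilot recordings from the place where it will run. This suggests a quantitative question:

> *How many consecutive inputs must the evidence cover to determine which action will be best after $n$ inputs?*

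A natural guess is a constant fraction of $n$, because a stateful method can remember the whole run. We show that the guess is correct for arbitrary stationary streams and wrong for a broad class that includes the sticky Markov streams used in TTA benchmarks. On that class, the answer is the geometric mean of the horizon and the number of adapted parameters.

We prove four results.

- **A barrier for general streams.** The exact law of a quarter of the stream can leave constant regret.
- **A selector that sees beyond its preview.** On reversible streams with nonnegative spectrum, slow replays forecast the risk of any Lipschitz update, including nonlinear ones.
- **A matching lower bound.** The dependence on horizon, dimension, accuracy and number of previews is optimal, even for KEEP versus RECENTER under 0–1 loss.
- **An exact Gaussian exponent.** In the model of Jhawar and Wang with correlated labels, the regret from the law of $k$ consecutive inputs is $\exp(-(1+o(1))k^2/n)$.

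## 2 Problem Setup

**Actions.** Fix a target law $\mathcal P$ of $(X,Y)$. An action reads $X_1,\dots,X_n$, runs
$$
w_0=0,\qquad w_t=w_{t-1}+\tfrac1n\,G(w_{t-1},X_t)\in\mathbb R^d,
$$
and deploys a predictor $f_{w_n}$. Let $L(w)\in[0,1]$ be the risk of $f_w$ on a fresh point from $\mathcal P$. For $\beta\ge1$, the action is **$(\beta,d)$-regular** if, in Euclidean norm,
$$
\|G(w,x)-G(w',x)\|\le\beta\|w-w'\|,\qquad \mathbb E\|G(0,X)\|\le\beta,\qquad |L(w)-L(w')|\le\beta\|w-w'\|.
$$
Each action has its own $G$ and $L$. Given a source classifier $f_0$, KEEP has $G=0$. RECENTER has $G(w,x)=x$ and $f_w(x)=f_0(x-w)$. The same form covers moving averages with memory of order $n$, and gradient steps of size $O(1/n)$ on a smooth unsupervised loss.

**Worlds.** A world $\theta$ is a stationary input stream whose marginal is the input law of $\mathcal P$. The risk of action $a$ is $R_\theta(a)=\mathbb E_\theta L(w_n)$. Holding $\mathcal P$ fixed isolates the effect of order.

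**Definition 1 (Equilibrium stream).** A stream is an *equilibrium stream* if $X_t=\chi(H_t)$ for a stationary Markov chain $(H_t)$ whose transition operator $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Here $\pi$ is the law of $H_1$.

Examples include reversible chains with holding probability at least $1/2$, and regularly sampled reversible continuous-time processes. Conditionally independent random emissions are allowed, since appending the emission to the hidden state preserves both operator properties. The hidden state space is arbitrary and unknown.

**The evidence.** A *preview* is a copy of $(X_1,\dots,X_k)$, where $1\le k\le n$. The selector receives $N$ independent previews. We write $N=\infty$ when it receives their exact law, which is the setting of oracle-action identifiability in Jhawar and Wang (2026). Throughout,
$$
\kappa=\min\{k,\log N\},\qquad \Lambda=\frac{k\kappa}{nd}.
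$$

**Regret.** A selector that outputs $\hat a$ has regret $\mathbb E R_\theta(\hat a)-\min_aR_\theta(a)$. For fixed $\beta$ and $K$, define
$$
\mathfrak R(n,d,k,N)=\sup_{\mathcal P,\ \text{menu}}\ \inf_{\text{selector}}\ \sup_{\theta}\ \text{regret}.
$$
Menus contain at most $K$ actions, all $(\beta,d)$-regular, and $\theta$ ranges over equilibrium streams. The selector may depend on $\mathcal P$ and the menu. Corollary 1 gives a statement that needs no knowledge of $\mathcal P$.

**The Gaussian model.** Here $X_t=\delta+\mu Y_t+\epsilon_t$, with $\mu,\sigma>0$ fixed. The labels $Y_t\in\{\pm1\}$ are stationary and balanced. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the labels. KEEP thresholds at zero, RECENTER thresholds at the sample mean, and the loss is 0–1. Jhawar and Wang analyze the case of independent labels.

## 3 How Long Must the Preview Be?

### 3.1 On an arbitrary stream, a short preview is not enough

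**Proposition 1 (Linear barrier).** In the Gaussian model, let $k\le n/4$. There are a shift $\delta$ and two stationary label streams with identical preview laws such that every selector has regret at least $c(\mu,\sigma)>0$ on one of them.

**Simple meaning.** A stream can follow a schedule that a short recording never reveals. Early selection needs an assumption on how the stream evolves. The proof is in Appendix A.2.

### 3.2 Slow replays forecast the whole run

To *replay a preview at speed* $s\in[0,1]$, feed its inputs to the action for $n$ steps. After each step, advance to the next input with probability $s$, and otherwise repeat the current one. Speed $1$ is the real deployment. At speeds below $k/(8n)$, a preview of length $k$ rarely runs out.

For each action, our selector does the following:

1. It replays every preview at several low speeds, from a slightly randomized initial parameter.
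2. It averages the final risks at each speed.
3. It extrapolates these averages to speed $1$ with explicit linear weights.

It then chooses the action with the smallest forecast.

**Theorem 1 (Slow-replay selection).** For every menu of $K$ actions that are $(\beta,d)$-regular, and every equilibrium stream, the slow-replay selector has regret at most
$$
2K\exp\big(3\beta-\Lambda/288\big).
$$

**Simple meaning.** Risk is a polynomial in the playback speed. On an equilibrium stream, this polynomial stays controlled on a whole disc of complex speeds. Its values at low speed therefore constrain its value at full speed. The proof, with all parameters of the selector, is in Appendix A.1.

The argument applies to every Lipschitz function of the adapted parameters, so it also gives a label-free statement.

**Corollary 1 (Early identifiability).** Suppose two equilibrium streams have the same preview law and $G$ satisfies the regularity conditions. For every $\beta$-Lipschitz $L:\mathbb R^d\to[0,1]$, their values of $\mathbb EL(w_n)$ differ by at most
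$$
\varepsilon_k=4\exp\big(3\beta-k^2/(288nd)\big).
$$
In particular, take a family of equilibrium deployments with regular actions, in which the input marginal determines $\mathcal P$. If an action wins by more than $2\varepsilon_k$ in one world, it is the oracle action in every world with the same preview law.

Covariate-shift families are an example in which the input marginal determines $\mathcal P$.

### 3.3 Both the horizon and the dimension must be paid for

**Theorem 2 (Matching lower bound).** There are absolute constants $c,C,\beta_0>0$ with the following property. For every $d\ge1$, $1\le k\le cn$ and $1\le N\le\infty$, there are a target law on $\mathbb R^d\times\{\pm1\}$, a source classifier, and two equilibrium streams with that input marginal such that:

- KEEP and RECENTER are $(\beta_0,d)$-regular under 0–1 loss;
- every selector has regret at least $c\,e^{-C\Lambda}$ on one of the two streams.

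**Simple meaning.** The identity of the best action can be spread over many slowly drifting features. No preview sees enough of them change. A full deployment does, and a high-dimensional sample mean can record the result. The proof is in Appendix A.3.

**Corollary 2 (The preview law).** Fix $\beta\ge\beta_0$ and $K\ge2$. There are constants $c,C>0$ such that, for $k\le cn$,
$$
c\,e^{-C\Lambda}\ \le\ \mathfrak R(n,d,k,N)\ \le\ C\,e^{-c\Lambda}.
$$
For all $\varepsilon$ below an absolute constant, the smallest $k$ with $\mathfrak R(n,d,k,\infty)\le\varepsilon$ is
$$
\Theta\Big(\min\big\{n,\sqrt{nd\log(1/\varepsilon)}\big\}\Big).
$$
For $C\sqrt{nd\log(1/\varepsilon)}\le k\le cn$, the number of previews needed for regret $\varepsilon$ is $(1/\varepsilon)^{\Theta(nd/k)}$.

This follows by solving the two bounds for $k$ and $N$, and noting that $k=n$, $N=\infty$ gives zero regret.

**Simple meaning.** There are two ways to have too little evidence. Below the square-root length, no number of previews achieves the target accuracy. Above it, more previews can compensate for shorter ones, at an exponential price. When $d$ is of order $n$ or larger, the worst case again requires a constant fraction of the stream.

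### 3.4 The exact exponent for Gaussian KEEP versus RECENTER

**Theorem 3 (Gaussian exponent).** In the Gaussian model, let the shift be unknown and let the labels form an arbitrary balanced equilibrium stream. If $k/\sqrt n\to\infty$ and $k/n\to0$, the minimax regret from the exact preview law is
$$
\exp\!\big(-(1+o(1))\,k^2/n\big).
$$

**Simple meaning.** To leading exponential order, the remaining ambiguity is the probability that a lazy random walk travels distance $k$ in $n$ steps. No equilibrium stream hides the decision better than such a walk. The exponent does not depend on $\mu$ or $\sigma$. The proof is in Appendix A.4.

## 4 Related Work and Positioning

**TTA selection and its limits.** The closest work is Jhawar and Wang (2026). The identifiability framework, the prospective risk and the Gaussian model are theirs. Their order obstruction concerns evidence that is exactly invariant to reordering, and it gives no rate for evidence that retains some order. Zhou et al. (2026) bound the time an adaptation method needs to recover after a shift, under mixing assumptions. Zhang et al. (2026) select interventions by querying labels. Neither studies forecasts of a long run from short unlabeled recordings.

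**Short windows of hidden processes.** Finite windows determine a finite-state hidden Markov law once their length is large enough relative to the number of states (Blackwell and Koopmans, 1957; see Wieczyński, 2026). Sharan et al. (2018) predict the next symbol from a window whose length depends on the mutual information between past and future. We bound neither quantity. Our window length depends on the algorithm that consumes the stream.

**Square-root approximation.** The power $x^n$ can be approximated in degree about $\sqrt n$ (Newman and Rivlin, 1976). This underlies the bound of Carne (1985) for reversible chains and quantum fast-forwarding (Apers and Sarlette, 2019). Hu and Jin (2026) give related speedups for dissipative dynamics. We use Carne's expansion in Theorem 3. Theorem 1 needs a different argument, because nonlinear updates separate the successive applications of $P$.

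**Analytic extrapolation.** Recovering a bounded analytic function from a short interval near the boundary is a method of Borwein, Erdélyi and Kós (1999). Related arguments appear in population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017), and Orlitsky, Suresh and Wu (2016) obtain a logarithmic extrapolation range for unseen species. Lemma 2 is an explicit form of this known principle. Stretching time and then extrapolating is also used in quantum error mitigation (Temme et al., 2017). Our new step is Lemma 1, which makes the risk of a stateful learner such a function of playback speed.

**Indistinguishability.** Our lower bound uses secret sharing from random linear codes (Massey, 1993; Chen et al., 2007). Sharan et al. (2018) also use codes to build hard sequences, and Jin et al. (2023) use cycles that short walks cannot distinguish. Here reversibility, the $\sqrt{nd}$ scale and decoding by a sample mean must hold together.

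## 5 Discussion and Limitations

The number of adapted parameters has an information cost. Adapting a few parameters permits a decision from previews much shorter than the deployment. Adapting as many parameters as there are inputs does not, in the worst case.

The results are theoretical, and the constants are too loose for benchmark-sized predictions. The selector evaluates $L$, so it resolves uncertainty about order and does not resolve an unknown labeling rule. The theorems do not cover hard sample filters or within-batch normalization. Steps much larger than $1/n$ make $\beta$ large and weaken Theorem 1.

The high-dimensional lower bound uses a constructed classifier, and particular architectures may be easier. We also leave open whether the same rate holds for reversible chains with negative eigenvalues.

## References

- S. Apers and A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. *Quantum Inf. Comput.*, 2019.
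- D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1957.
- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.
- T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.
- H. Chen, R. Cramer, S. Goldwasser, R. de Haan and V. Vaikuntanathan. Secure computation from random error correcting codes. *EUROCRYPT*, 2007.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- C. Du et al. UniTTA: Unified benchmark and versatile framework towards realistic test-time adaptation. arXiv:2407.20080, 2024.
- T. Gong et al. NOTE: Robust continual test-time adaptation against temporal correlation. *NeurIPS*, 2022.
- Q. Hu and S. Jin. Quantum simulation of non-unitary dynamics via amplitude-phase separation. arXiv:2602.09575, 2026.
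- K. Jhawar and L. Wang. When is test-time adaptation identifiable from unlabeled evidence? arXiv:2609.11235, 2026.
- Y. Jin, C. Musco, A. Sidford and A. V. Singh. Moments, random walks, and limits for spectrum approximation. *COLT*, 2023.
- J. L. Massey. Minimal codewords and secret sharing. *Swedish–Russian Workshop on Information Theory*, 1993.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.
- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- K. Temme, S. Bravyi and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.*, 2017.
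- D. Wang et al. Tent: Fully test-time adaptation by entropy minimization. *ICLR*, 2021.
- P. Wieczyński. Identifiability of finite-state ε-machines from finite summaries. arXiv:2609.06735, 2026.
- J. Zhang, X. Wen, L. Li and Y. Chen. When should we intervene at test time? arXiv:2610.37658, 2026.
- Z. Zhou et al. On the learnability of test-time adaptation: A recovery complexity perspective. arXiv:2605.28057, 2026.

## A Appendix

### A.1 Proof of Theorem 1 and Corollary 1

**Idea.** Slowing the stream replaces $P$ by $(1-s)I+sP$, which remains a contraction for complex $s$ in a disc. Each update nearly preserves volume in parameter space, so it is nearly a contraction on $L^2$. Their product is therefore bounded on the disc, and we can extrapolate.

**Step 1: bound the risk at complex speeds.** Fix an action and $0<r\le1$. Put $\tilde L(w)=L(w)\mathbf 1\{\|w\|\le1/r\}$. Start the action uniformly in the ball $B_r$ of radius $r$, and run it for $n$ steps on the full stream replayed at speed $s$. Let $\rho(s)=\mathbb E\tilde L(w_n)$.

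**Lemma 1.** If $n\ge2\beta$, then $\rho$ is a polynomial, and
$$
\max_{s\in\mathbb C,\ |s-1|\le1}|\rho(s)|\le(e^\beta/r)^d,\qquad |\rho(1)-R_\theta(a)|\le e^{3\beta}r.
$$

*Proof.* Let $T_xw=w+G(w,x)/n$. Then $\|T_xw-T_xw'\|\ge(1-\beta/n)\|w-w'\|$. Thus $T_x$ has a Lipschitz inverse on its image, and
$$
\operatorname{vol}(T_x^{-1}A)\le(1-\beta/n)^{-d}\operatorname{vol}(A)
$$
for every Borel set $A$. On $L^2(\pi\otimes\mathrm{vol})$, define $(\mathcal UF)(z,w)=F(z,T_{\chi(z)}w)$. It satisfies
$$
\|\mathcal U\|\le(1-\beta/n)^{-d/2}\le e^{\beta d/n}.
$$

The replayed hidden chain has transition operator $P_s=(1-s)I+sP$, which we let act on the variable $z$. With $\phi=\mathbf 1_{B_r}/\operatorname{vol}(B_r)$, the Markov property gives
$$
\rho(s)=\big\langle\phi,\ \mathcal U(P_s\mathcal U)^{n-1}\tilde L\big\rangle .
$$
This is a polynomial in $s$.

The spectrum of $P$ lies in $[0,1]$. For $x\in[0,1]$ and $|s-1|\le1$,
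$$
|1-s+sx|=|x+(1-s)(1-x)|\le1.
$$
Hence $\|P_s\|\le1$ by the spectral theorem. Also $\|\phi\|\,\|\tilde L\|\le(\operatorname{vol}B_{1/r}/\operatorname{vol}B_r)^{1/2}=r^{-d}$. This proves the first bound.

At speed $1$, the random start changes $w_n$ by at most $e^\beta r$, so it changes $L$ by at most $\beta e^\beta r$. The recursion gives $\mathbb E\|w_n\|\le e^\beta(1+\beta)$. By Markov's inequality, truncating $L$ costs at most $e^\beta(1+\beta)r$. The total is $(1+2\beta)e^\beta r\le e^{3\beta}r$. ∎

**Step 2: construct the extrapolation weights.**

**Lemma 2.** Let $0<\nu\le1/4$ and let $m\ge1$ be an integer. For $1\le j\le m$, define
$$
u_j=\frac{\nu j}{m},\qquad B(u)=\prod_{i=1}^m\frac{u-u_i}{u+u_i},\qquad s_j=\frac{2u_j}{1+u_j},\qquad c_j=\frac{2B(1)}{(1-u_j^2)B'(u_j)}.
$$
Then $0<s_j\le2\nu$ and $\sum_j|c_j|\le8^m$. Every polynomial $f$ satisfies
$$
\Big|f(1)-\sum_jc_jf(s_j)\Big|\le e^{-\nu(m+1)}\max_{|s-1|\le1}|f(s)|.
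$$

*Proof.* The map $u\mapsto2u/(1+u)$ sends the right half-plane onto the disc $|s-1|<1$. Put $F(u)=f(2u/(1+u))$. Apply the residue theorem to $2F(u)/((u^2-1)B(u))$ on that half-plane. The integrand is $O(|u|^{-2})$, so
$$
\frac{F(1)}{B(1)}-\sum_j\frac{2F(u_j)}{(1-u_j^2)B'(u_j)}=\frac1\pi\int_{\mathbb R}\frac{F(iy)}{B(iy)}\,\frac{dy}{1+y^2}.
$$
We have $|B(iy)|=1$ and $0<B(1)\le e^{-2\sum_ju_j}=e^{-\nu(m+1)}$. Multiplying by $B(1)$ gives the error bound.

Finally,
$$
\frac1{|B'(u_j)|}=2u_j\prod_{i\ne j}\frac{i+j}{|i-j|}=u_j\binom{m+j}{j}\binom mj .
$$
Since $2u_j/(1-u_j^2)\le1$, we get $|c_j|\le4^m\binom mj$. Summing over $j$ completes the proof. ∎

**Step 3: define and analyze the selector.** If $\Lambda<288\beta$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise $n\ge\kappa\ge\Lambda\ge288\beta$. Choose
$$
\nu=\frac{k}{16n},\qquad m=\lfloor\kappa/9\rfloor,\qquad r=e^{-\Lambda/288}.
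$$
Replay each preview at each speed $s_j$, from an independent uniform point of $B_r$. Record $\tilde L(w_n)$, or zero if the preview runs out. Let $\hat\rho_j$ be the average over previews, or the expectation when $N=\infty$. The forecast is $\hat R(a)=\sum_jc_j\hat\rho_j$.

Running out requires at least $k$ advances. Its probability is at most $\binom nks_j^k\le(e/8)^k\le e^{-k}$. Therefore
$$
\sum_j|c_j|\,\mathbb E|\hat\rho_j-\rho(s_j)|\le8^m\big(e^{-k}+N^{-1/2}\big)\le2e^{-\kappa/4}\le2r.
$$
Next, $\nu(m+1)\ge\Lambda d/144$ and $e^\beta r\le1$. The two lemmas give
$$
\Big|\rho(1)-\sum_jc_j\rho(s_j)\Big|\le r^{2d}(e^\beta/r)^d\le e^\beta r.
$$
Together with the second bound of Lemma 1, this yields
$$
\mathbb E|\hat R(a)-R_\theta(a)|\le(2+e^\beta+e^{3\beta})r\le2e^{3\beta}r. \tag{1}
$$
The regret of minimizing $\hat R$ is at most the sum of these errors over the menu. This proves Theorem 1.

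When $N=\infty$, the forecast is a deterministic function of the preview law. Applying (1) to both streams bounds their difference by $\varepsilon_k$. The gap between two actions then changes by at most $2\varepsilon_k$, which proves Corollary 1. ∎

### A.2 A two-world construction and the proof of Proposition 1

**Idea.** We hide one bit in the relation between two distant arcs of a cycle. A preview must visit both arcs to learn anything about it.

**Step 1: turn a risk gap into regret.** Define
$$
g_\tau(t)=\tfrac12\Big[\Phi\Big(\frac{-\mu-t}{\tau}\Big)+\Phi\Big(\frac{t-\mu}{\tau}\Big)\Big].
$$
This function is even and increases strictly to $1/2$ on $[0,\infty)$. In the Gaussian model, KEEP has risk $g_\sigma(\delta)$. Averaging over the noise shows that RECENTER has risk $\mathbb Eh(\mu\bar Y)$. Here $\bar Y$ is the mean label, $h=g_\tau$ and $\tau^2=\sigma^2(1+1/n)$. With $\varphi$ the standard normal density,
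$$
h''(t)=\frac1{2\tau^3}\Big[(\mu-t)\varphi\Big(\frac{\mu-t}\tau\Big)+(\mu+t)\varphi\Big(\frac{\mu+t}\tau\Big)\Big].
$$
This is positive on $[-\mu,\mu]$, and $\tau\in[\sigma,\sqrt2\sigma]$. By compactness there are $c_0>0$ and $t_0\in(0,1]$, depending only on $\mu,\sigma$, such that
$$
h''\ge c_0\quad\text{on }[-\mu-t_0,\mu+t_0]. \tag{2}
$$

**Lemma 3.** Suppose KEEP has risk $g_\sigma(\delta)$ in two worlds. Suppose their RECENTER risks do not depend on $\delta$, lie in $[h(0),h(\mu+t_0)]$, and differ by $\Delta>0$. Suppose that, for every $\delta$, their preview laws are within total variation $1/(2N)$, read as zero when $N=\infty$. Then for some $\delta$, bounded in terms of $\mu,\sigma$, every selector has regret at least $\Delta/8$ in one world.

*Proof.* We have $h(0)\ge g_\sigma(0)$, and $h(\mu+t_0)$ is bounded away from $1/2$ uniformly in $n$. So a bounded $\delta$ places $g_\sigma(\delta)$ midway between the two risks. The oracle actions then differ, and a wrong choice costs $\Delta/2$. The laws of the complete evidence are within total variation $1/2$. By Le Cam's two-point bound, the average probability of a wrong choice is at least $1/4$. ∎

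**Step 2: hide a bit on a dial.** A *dial* has a position on the cycle $\mathbb Z_{4\ell}$, a *share* $b\in\mathbb F_2$, and an independent uniform *mask* $\xi\in\mathbb F_2$. The share and mask stay fixed over time. Let
$$
A=\{1,\dots,\ell\},\qquad A'=\{2\ell+1,\dots,3\ell\}.
$$
The dial reads $(A,\xi)$ on $A$, reads $(A',\xi+b)$ on $A'$, and is blank elsewhere. It has five possible readings.

Along a path that does not meet both arcs, the law of the readings does not depend on $b$. A nearest-neighbor path that meets both arcs makes more than $\ell$ moves. Lifted to $\mathbb Z$, it also reaches distance at least $\ell/2$ from its start.

Now take one dial with a stationary position process $(W_t)$, independent of $\xi$. In world $b$, let the label be $(-1)^\xi$ on $A$, $(-1)^{\xi+b}$ on $A'$, and a fresh fair sign elsewhere. The two preview laws satisfy
$$
\operatorname{TV}\le\mathbb P(W_1,\dots,W_k\text{ meets both arcs}). \tag{3}
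$$

Let $\omega,\omega'$ be the fractions of the $n$ steps spent on $A,A'$. Given the path, $\bar Y=\pm(\omega+(-1)^b\omega')+Z$, where $Z$ is symmetric and $|Z|\le1-\omega-\omega'$. The function $x\mapsto\mathbb E_Zh(\mu(x+Z))$ is even. By (2), its second derivative is at least $c_0\mu^2$ for $|x|\le\omega+\omega'$. The RECENTER risks therefore differ by
$$
\Delta\ge\tfrac12c_0\mu^2\,\mathbb E\big[(\omega+\omega')^2-(\omega-\omega')^2\big]=2c_0\mu^2\,\mathbb E[\omega\omega']. \tag{4}
$$

**Step 3: prove Proposition 1.** Take $\ell=\lfloor n/4\rfloor\ge k$. Start the dial uniformly and rotate it by one position at every step. The preview laws agree by (3). The deployment covers the whole cycle, so $\omega,\omega'\ge1/8$. Now apply (4) and Lemma 3. ∎

For equilibrium streams, we replace the rotation by a walk.

**Lemma 4.** Let $W$ be the stationary lazy walk, with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. If $\ell/\sqrt n\to\infty$ and $\ell/n\to0$, then
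$$
\mathbb E[\omega\omega']\ge\exp\big(-(1+o(1))\ell^2/n\big).
$$

*Proof.* We use the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1). Let $S_j$ be a sum of $j$ i.i.d. bounded centered steps of variance $v>0$. If $x/\sqrt j\to\infty$ and $x/j\to0$, then for fixed $0<p<q$,
$$
\log\mathbb P(px<S_j<qx)\sim-\frac{p^2x^2}{2vj}.
$$
Here $v=1/2$. Fix $\eta\in(0,1/4)$, and take times $t\le\eta n$ and $t'\ge(1-\eta)n$. With probability at least $\eta/4$, we have $W_t\in((1-\eta)\ell,\ell]$. An independent displacement in $((1+\eta)\ell,2\ell)$ then puts $W_{t'}$ in $A'$. Summing over these pairs of times gives
$$
\mathbb E[\omega\omega']\ge c_\eta\exp\Big(-(1+o(1))\frac{(1+\eta)^2}{1-2\eta}\frac{\ell^2}{n}\Big).
$$
Since $\ell^2/n\to\infty$ and $\eta$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Theorem 2

**Idea.** We share the identity of the world among $D$ dials, of which only one moves at a time. During the deployment each dial travels about $\sqrt{n/D}$. Revealing a fixed fraction of the shares thus takes about $\sqrt{nD}$ moves. The sample mean can store two readings of all the dials in $d$ coordinates, at precision $e^{-O(D/d)}$.

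Set $\mu=\sigma=1$. The hypothesis $1\le k\le cn$ forces $n\ge1/c$, so $n$ may be assumed large.

**The case $d\le4$.** Use one lazy dial, and pad the input with zeros. By Lemma 4, there is $C_1\ge4$ such that $\mathbb E[\omega\omega']\ge e^{-2\ell^2/n}$ whenever $C_1\sqrt n\le\ell\le n/C_1$. Take $\ell=\lceil C_1\sqrt{n+k\kappa}\rceil$, which lies in this range when $c$ is small.

If $\kappa=k$, then $\ell\ge k$ and the preview laws agree. Otherwise $\kappa=\log N$, and (3) with the maximal Azuma inequality gives
$$
\operatorname{TV}\le2e^{-\ell^2/(8k)}\le2e^{-2}N^{-2}\le1/(2N).
$$
Also $\ell^2/n\le4C_1^2(1+4\Lambda)$. Equation (4) and Lemma 3 give the regret bound. Both actions are regular because $\delta$ is bounded and $g_1$ is Lipschitz.

**The case $d\ge5$.** Fix $\alpha\in(0,1/2)$ with binary entropy at most $1/128$. Set
$$
c_1=\frac1{64\cdot4608},\qquad \gamma=\frac{c_1}{22},\qquad D=\Big\lceil\frac{4096}{\alpha^2}\Big(1+\frac{k\kappa}n\Big)\Big\rceil,\qquad \ell=\Big\lfloor\sqrt{\frac n{64D}}\Big\rfloor .
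$$
For small $c$ we have $n\ge64D$, and hence $n/(256D)\le\ell^2\le n/(64D)$.

**Step 1: move the dials.** The state consists of $D$ dial positions and a mode in $\{0,1,2\}$.

- From mode $0$, switch to mode $1$ or $2$ with probability $\gamma/n$ each. If there is no switch, then with probability $1/4$ move a uniformly chosen dial one step in a uniform direction.
- From mode $1$ or $2$, return to mode $0$ with probability $1/n$. No dial moves.

This chain is reversible for uniform positions and independent mode weights proportional to $(1,\gamma,\gamma)$. Every holding probability is at least $1/2$, so its operator is positive semidefinite. Start it in stationarity.

Let $E$ be the event that the $n$ modes form exactly three runs, in the order $1,0,2$, each of length at least $n/4$. There are at least $(n/24)^2$ choices of the first two lengths in $[n/4,n/3]$. Each has probability at least $\frac\gamma2\cdot\frac1n\cdot\frac\gamma n\cdot(1-1/n)^n$. Thus $\mathbb P(E)\ge\gamma^2/4608$.

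Let $S$ be the set of dials that lie on one arc at time $1$ and on the other at time $n$. Condition on a mode path in $E$. Each dial starts uniformly and takes at least $n/8\ge8D\ell^2$ steps of a lazy walk with spectral gap
$$
\frac{1-\cos(\pi/(2\ell))}{4D}\ge\frac1{4D\ell^2}.
$$
The indicators of starting in $A$ and ending in $A'$ have means $1/4$, and their covariance is at most $\frac3{16}e^{-2}<\frac1{32}$ in absolute value. The same holds with the arcs exchanged. Each dial therefore belongs to $S$ with probability at least $1/16$. Since $|S|\le D$,
$$
\mathbb P(|S|\ge D/32\mid E)\ge1/32 .
$$

**Step 2: share the identity of the world.** Let $q=\lfloor D/64\rfloor$ and fix a nonzero $\mathbf a_0\in\mathbb F_2^q$. Draw $\mathbf a_1,\dots,\mathbf a_D$ independently and uniformly from $\mathbb F_2^q$. Call a set $T$ of dials *qualified* if $\mathbf a_0\in\operatorname{span}\{\mathbf a_i:i\in T\}$.

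Note that $D\ge512$. By a union bound over subset sums, the probability that some set of size at most $\alpha D$ is qualified is at most $2^{D/128-q}\le1/8$. A fixed set of size at least $D/32$ fails to span $\mathbb F_2^q$ with probability at most $2^{q-D/32}\le1/8$. By Markov's inequality, with probability at least $3/4$ over the vectors,
$$
\mathbb P(S\text{ is qualified}\mid E,\ |S|\ge D/32)\ge1/2 .
$$
We can therefore fix vectors for which no set of size at most $\alpha D$ is qualified, and
$$
\mathbb P(E,\ S\text{ is qualified})\ge c_1\gamma^2. \tag{5}
$$

In world $\theta\in\{0,1\}$, draw $\mathbf z\in\mathbb F_2^q$ uniformly subject to $\mathbf a_0\cdot\mathbf z=\theta$. Give dial $i$ the share $\mathbf a_i\cdot\mathbf z$ and an independent mask. These are constant components of the hidden state, independent of the modes and positions.

The shares of a qualified set determine $\theta$. The shares of an unqualified set $T$ have the same law in both worlds. Indeed, some $\mathbf z^*$ satisfies $\mathbf a_0\cdot\mathbf z^*=1$ and $\mathbf a_i\cdot\mathbf z^*=0$ for all $i\in T$, and adding it exchanges the worlds.

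**Step 3: define the inputs.** Let $d'=\lfloor(d-3)/2\rfloor\ge d/6$, and put
$$
\varrho=5^{-D/d'}\ge e^{-C(1+\Lambda)}.
$$
By volume comparison, a maximal $\varrho$-separated subset of the unit ball of $\mathbb R^{d'}$ has at least $\varrho^{-d'}=5^D$ points. Assign a distinct point $e_\zeta$ of this set to each joint reading $\zeta$ of the dials. When the current reading is $\zeta$, set
$$
V_t=\begin{cases}(0,0,0,0)&\text{in mode }0,\\ (1,e_\zeta,0,0)&\text{in mode }1,\\ (0,0,1,e_\zeta)&\text{in mode }2.\end{cases}
$$
Call the first and third entries the *flags*. The input is $X_t=(U_t,V_t)$, padded with a zero if needed. Here $U_t=\delta+Y_t+\epsilon_t$ follows the Gaussian model with i.i.d. labels, independently of the dials and modes.

Both worlds are equilibrium streams. They have the same target law, because a single reading reveals no share.

**Step 4: compare the previews.** Let $T$ be the set of dials that meet both arcs during a preview. Given the modes and positions, the preview laws agree whenever $T$ is unqualified. So $\operatorname{TV}\le\mathbb P(|T|>\alpha D)$.

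If $\kappa=k$, this event needs more than $\alpha D\ell\ge\alpha\sqrt{nD}/16\ge k$ moves. The preview laws are then equal.

Suppose instead that $\kappa=\log N$. Fix $\varsigma\in\{-1,0,1\}^D$. Multiply the lifted displacement of dial $i$ by $\varsigma_i$, stop it when it first becomes at least $\ell/2$, and sum over $i$. Only one dial moves at a time, so this is a martingale with increments bounded by $1$. If $|T|>\alpha D$, it ends above $\alpha D\ell/2$ for some $\varsigma$. Azuma's inequality gives, for small $c$,
$$
\operatorname{TV}\le3^D\exp\Big(-\frac{\alpha^2nD}{2048k}\Big)\le\exp\Big(-\frac{\alpha^2nD}{4096k}\Big)\le e^{-1-\log N}\le\frac1{2N}.
$$

**Step 5: recover the world from the sample mean.** Call a pair of readings a *witness* if no choice of masks and shares possible in world $0$ can produce both. Define
$$
\mathcal S=\{(p,\,pe_\zeta,\,p',\,p'e_{\zeta'}):p,p'\in[1/4,1],\ (\zeta,\zeta')\text{ is a witness}\},
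$$
$$
\eta=t_0\varrho/8,\qquad \psi(v)=\max\{0,\ \eta-\operatorname{dist}(v,\mathcal S)\}.
$$
The function $\psi$ is $1$-Lipschitz. It vanishes unless both flags of $v$ are positive.

Let $\bar V$ be the mean of $V_1,\dots,V_n$. In world $1$, the event in (5) implies $\bar V\in\mathcal S$, since the two displayed readings reveal the shares of $S$. Hence
$$
\mathbb P_1(\psi(\bar V)=\eta)\ge c_1\gamma^2. \tag{6}
$$

In world $0$, suppose that $\psi(\bar V)>0$ and that there are at most two runs of nonzero modes. Both flags are positive, so modes $1$ and $2$ have exactly one run each. The dials are frozen during a run, so $\bar V=(x,xe_\vartheta,x',x'e_{\vartheta'})$ for two readings $\vartheta,\vartheta'$ that actually occurred. Take a point of $\mathcal S$ at distance less than $\eta$. Then
$$
p\|e_\vartheta-e_\zeta\|\le\|xe_\vartheta-pe_\zeta\|+|x-p|<2\eta .
$$
Thus $\|e_\vartheta-e_\zeta\|<\varrho$, so $\vartheta=\zeta$. Likewise $\vartheta'=\zeta'$. A witness has occurred in world $0$, which is impossible.

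So in world $0$, a positive $\psi(\bar V)$ requires at least three runs of nonzero modes. Such a run starts at time $1$ with probability at most $2\gamma$, and at each later time with conditional probability at most $2\gamma/n$. Summing over triples of starting times gives
$$
\mathbb P_0(\psi(\bar V)>0)\le(4\gamma)^3/6\le c_1\gamma^2/2. \tag{7}
$$

**Step 6: build the classifier.** Let $f_0(u,v)=\operatorname{sign}(u-\psi(-v))$. For a fresh input $(U',V')$ we have $\psi(-V')=0$, so KEEP has risk $g_1(\delta)$. RECENTER predicts
$$
\operatorname{sign}\big(U'-\bar U-\psi(\bar V-V')\big).
$$
If $V'\ne0$, one flag of $\bar V-V'$ is nonpositive and the last term vanishes. Put $\pi_0=\mathbb P(V'=0)\ge1/2$ and $\bar h(t)=\mathbb Eh(\bar Y+t)$. The RECENTER risk in world $\theta$ is
$$
(1-\pi_0)\bar h(0)+\pi_0\,\mathbb E_\theta\bar h(\psi(\bar V)).
$$
It does not depend on $\delta$, and it lies in $[h(0),h(1+t_0)]$.

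The function $\bar h$ is even, and $\bar h''\ge c_0$ on $[-t_0,t_0]$ by (2). It therefore increases on $[0,\eta]$, with $\bar h(\eta)-\bar h(0)\ge c_0\eta^2/2$. By (6) and (7), the two risks differ by at least
$$
\frac12\cdot\frac{c_0\eta^2}{2}\cdot\frac{c_1\gamma^2}{2}\ \ge\ c'e^{-C'\Lambda}
$$
for absolute constants $c',C'>0$. Lemma 3 now gives the regret bound with a bounded $\delta$.

It remains to check regularity. We have $\mathbb E\|X\|\le|\delta|+4$. The risk $L(w_U,w_V)=\mathbb Eg_1(w_U-\delta+\psi(w_V-V'))$ is $1$-Lipschitz. Both actions are therefore $(\beta_0,d)$-regular for an absolute $\beta_0$. ∎

### A.4 Proof of Theorem 3

**Idea.** The moment generating function of the mean label is given by a power of a positive operator. A Chebyshev expansion determines it from short windows, up to a random-walk tail. Since $h$ is entire, this accuracy transfers to the risk.

Here $\Lambda=k^2/n\to\infty$.

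**Step 1: prove the lower bound.** Use one lazy dial with $\ell=k$. The preview laws agree by (3). Equation (4) and Lemmas 3 and 4 give regret at least $e^{-(1+o(1))\Lambda}$.

**Step 2: reduce the upper bound to labels.** The preview law determines $\delta=\mathbb EX_1$, and hence the risk of KEEP. Dividing its characteristic function by that of the Gaussian noise also determines the law of $(Y_1,\dots,Y_k)$.

Take two equilibrium label streams that share this law. For a function $F$, write $\mathcal DF=\mathbb E_0F(\bar Y)-\mathbb E_1F(\bar Y)$. It suffices to prove, uniformly over such pairs, that
$$
|\mathcal Dh(\mu\,\cdot)|\le e^{-(1-o(1))\Lambda}.
$$
Choosing the oracle action of any world compatible with the evidence then has at most this regret.

**Step 3: compare exponential moments.** Fix a real $t$ and one stream $Y_i=\chi(H_i)$. Let $u=e^{t\chi/(2n)}$, and define $\mathcal AF=uP(uF)$. This operator is self-adjoint with spectrum in $[0,e^{|t|/n}]$, and
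$$
\langle u,\mathcal A^ju\rangle=\mathbb E\exp\Big(\frac tn\sum_{i=1}^{j+1}Y_i\Big).
$$
For $j<k$, these numbers agree in the two streams.

Let $S_{n-1}$ be the lazy walk on $\mathbb Z$ after $n-1$ steps, and let $\mathsf T_j$ be the Chebyshev polynomials. One step of the walk has characteristic function $(1+\cos\phi)/2$. Hence
$$
x^{n-1}=\mathbb E\,\mathsf T_{|S_{n-1}|}(2x-1),\qquad x\in[0,1].
$$
The variable $S_{n-1}$ is a centered $\operatorname{Bin}(2n-2,1/2)$. By Hoeffding's inequality, dropping the terms of degree at least $k$ changes the right side by at most $2e^{-\Lambda}$. Apply this approximation to $e^{-|t|/n}\mathcal A$ in each stream, and use $\|u\|^2\le e^{|t|/n}$. We obtain
$$
|\mathcal D(e^{t\,\cdot})|\le4e^{|t|-\Lambda}. \tag{8}
$$

**Step 4: expand the risk.** Put $\lambda=\Lambda^{1/3}$, which is eventually at least $8$. The function $h$ is entire, with $|h(z)|\le Ce^{C|z|^2}$ uniformly in $n$. Thus $h(\mu\lambda\log(1+z))$ is bounded by $M=e^{O(\lambda^2)}$ on $|z|\le1/2$. Cauchy's estimate gives, for $y\in[-1,1]$,
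$$
h(\mu y)=\sum_{j\ge0}a_j\,z(y)^j,\qquad z(y)=e^{y/\lambda}-1,\qquad |a_j|\le M2^j .
$$
By the binomial theorem and (8),
$$
|\mathcal D(z^j)|\le4e^{-\Lambda}(1+e^{1/\lambda})^j\le4\cdot3^je^{-\Lambda}.
$$
Also $|z(y)|\le2/\lambda$, so $|\mathcal D(z^j)|\le2(2/\lambda)^j$. Use the first bound for $j<J=\lceil4\Lambda/\log\Lambda\rceil$ and the second for $j\ge J$. This gives
$$
|\mathcal Dh(\mu\,\cdot)|\le M6^Je^{-\Lambda}+4M(4/\lambda)^J .
$$
Here $M6^J=e^{o(\Lambda)}$ and $(4/\lambda)^J=e^{-(4/3-o(1))\Lambda}$. The right side is therefore $e^{-(1-o(1))\Lambda}$, as required. ∎
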